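\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\ka}{k_{\mathrm a}}
\newcommand{\eBO}{\varepsilon^{\mathrm{BO}}}

\title{Small students obey a different scaling law:\\ memory-limited learning of extensive-width tanh networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a small student reach the Bayes-optimal scaling law of a wide teacher? We consider a one-hidden-layer teacher in dimension $d$ with $k=\Theta(d)$ random orthonormal features, where $k/d$ stays below a constant smaller than one. The readouts are $v_i\propto i^{-\beta}$ with $\beta>1/2$, and the inputs and label noise are Gaussian. The activation is bounded, smooth and odd, with nonzero first and third Hermite coefficients, as for $\tanh$. All bounds below hold up to powers of $\ln d$, for $d\le n\le d^2$ samples.

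The Bayes-optimal error is at most $(n/d)^{-(2\beta-1)/(2\beta)}$, and Nguyen and Barbier proposed that students trained with \textsc{Adam} share this exponent. We prove that small students have the exponent $(2\beta-1)/(2\beta+1)$ instead. Let $\ka=(n/d)^{1/(2\beta+1)}$. If the memory of a learner times its number of passes is at most $B$ bits, with $d\le B\le d^2/\ka^7$, its error is at least $\ka^{1-2\beta}$. This holds for every architecture, optimizer and running time, with no hardness assumption. A one-pass polynomial-time algorithm with $\ka d$ bits attains this error. The two bounds meet for $n\le d^{1+(2\beta+1)/8}$, which includes $n=d^2$ when $\beta>7/2$. In this range, a small student needs a signal-to-noise ratio of order $i$ to learn feature $i$, and its useful width is $\ka$, polynomially below the predicted Bayesian effective width.
\end{abstract}

\section{Introduction}

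Scaling laws are used to decide how large a model should be for a given amount of data \cite{kaplan,hoffmann}. One explanation for them is that the target consists of features of decreasing importance, which are acquired one after another \cite{michaud,ren,defilippis1}. The exponent then depends on how much data each feature costs. That cost may be set by statistics alone, or by the resources of the learner.

Nguyen and Barbier \cite{NB} studied this question for distillation from a teacher of width proportional to the input dimension $d$. For readouts $v_i\propto i^{-\beta}$, their cavity calculation predicts that feature $i$ is recoverable once its signal-to-noise ratio $\snr_i\asymp(n/d)v_i^2$ passes a constant. This gives an effective width $k_c\asymp(n/d)^{1/(2\beta)}$ and an error of order $k_c^{1-2\beta}$. In experiments with $\tanh$ teachers, they saw similar slopes for \textsc{Adam}-trained students of width near $k_c$. They conjectured that such students learn a feature when $\snr_i$ passes an algorithmic threshold, and noted that a constant threshold would preserve the exponent. Two questions remain.

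\textbf{Q1.} \emph{Is the Bayes-optimal exponent available to a student that is much smaller than its teacher?}

\textbf{Q2.} \emph{If not, what is the best exponent for such a student, and how wide should it be?}

We answer both up to logarithmic factors, in a range where $n/d$ and the number of learned features grow as powers of $d$. The lower bound uses only the number of bits that the learner extracts from each part of the dataset.

\paragraph{Paper organization.}
Section~\ref{sec:setup} defines the teacher and the class of learners. Section~\ref{sec:results} states the results and Section~\ref{sec:discussion} interprets them. Section~\ref{sec:derivation} proves the lower bound from two lemmas, which are proved in Appendices~\ref{app:moments}--\ref{app:single}. The algorithm is in Appendix~\ref{app:algo}, and the remaining proofs are in Appendix~\ref{app:bayes}.

\subsection{Problem setup}\label{sec:setup}

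\paragraph{Notations.}
We write $\ell=\ln d$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants $c,C>0$ depend only on the fixed parameters of the model and may change from line to line. The relation $a\lesssim b$ means $a\le C\ell^Cb$, and $a=\widetilde\Theta(b)$ means $a\lesssim b\lesssim a$. The Hermite coefficients of $\sigma$ are $\mu_r=\E[\sigma(z)\He_r(z)]$ with $z\sim\mathcal N(0,1)$.

\paragraph{Teacher and dataset.}
The learner receives $n$ independent samples
\begin{equation}\label{eq:model}
y_\mu=F_W(x_\mu)+\sqrt\Delta\,\zeta_\mu,\qquad F_W(x)=\sum_{i=1}^kv_i\,\sigma(w_i\cdot x),
\end{equation}
where $x_\mu\sim\mathcal N(0,I_d)$, $\zeta_\mu\sim\mathcal N(0,1)$, and $\Delta>0$ is fixed. The features $w_i$ are the rows of $W\in\R^{k\times d}$. The learner knows $\sigma$, $v$ and $\Delta$. The error of a predictor $\hat F$ is $\varepsilon=\E(F_W(x)-\hat F(x))^2$, averaged over the teacher, the data and a fresh input. Its minimum over all learners is $\eBO$.

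\paragraph{Students.}
Split the samples into blocks of consecutive indices. In a \emph{protocol}, the blocks write bits one at a time on a public board. The bits already written determine which block writes next, or that the protocol stops. Each new bit is a measurable function of the board and of the data in the writing block. The output is a function of the final board. Randomness independent of the teacher and the data is allowed.

A learner has \emph{footprint} $B$ if, for every splitting, it can be run as a protocol in which each block writes at most $B$ bits. There is no limit on computation. Two examples matter here.
\begin{itemize}
\item An algorithm that makes $T$ passes over the data in a fixed order, with $M$ bits of memory, has footprint $TM$. Each block writes the memory state after being read \cite{ams}. This covers any optimizer and any batch size.
\item Consider $T$ gradient steps on a model with $P$ parameters, with per-sample gradients rounded to $O(\ell)$-bit fixed-point numbers. The footprint is $O(TP\ell)$, since each block writes its share of each batch gradient. Here the batches may be reshuffled.
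\end{itemize}
A student of width $k_s$ trained by \textsc{Adam} for $T$ epochs in a fixed order, at $O(\ell)$-bit precision, thus has footprint $O(Tk_sd\ell)$. Our hypotheses are the following.

\textit{(H1) Extensive width.} We have $\gamma_0d\le k\le\gamma d$ for fixed $0<\gamma_0\le\gamma<1$, and $d\le n\le d^2$.

\textit{(H2) Power-law readouts.} We have $v_i\propto i^{-\beta}$ and $|v|=1$, with $\beta>1/2$ fixed.

\textit{(H3) Teacher weights.} $W$ is uniform among $k\times d$ matrices with orthonormal rows.

\textit{(H4) Activation.} $\sigma$ is odd and $C^2$, the functions $\sigma,\sigma',\sigma''$ are bounded, and $\mu_1\mu_3\ne0$. The activation $\tanh(2x)$ of \cite{NB} qualifies: $\mu_1=\E\sigma'(z)>0$ and $\mu_3=\E[z\sigma''(z)]<0$.

\subsection{Contributions}

\textbf{An unconditional gap in the exponent (answers Q1; Theorem~\ref{thm:main}.1 and~\ref{thm:main}.3).}
Let $\ka=(n/d)^{1/(2\beta+1)}$. Up to logarithms, a learner with footprint between $d$ and $d^2/\ka^7$ cannot recover any feature beyond index $\ka$. When $n/d$ is a power of $d$, its error exceeds $\eBO$ by a power of $d$.

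\textbf{The scaling law of small students (answers Q2; Theorem~\ref{thm:main}.2 and Corollary~\ref{cor:law}).}
A one-pass algorithm of footprint about $\ka d$ matches the lower bound. Where both bounds apply, the optimal error of a student of width $k_s$ is $\widetilde\Theta(\min\{k_s,\ka\}^{1-2\beta})$.

\textbf{A lower-bound method for many weak features.}
We follow the Fisher information that the board carries about each feature. We show that it cannot cross a certain window, however many rounds the protocol takes. The argument applies although the linear part of the teacher is easy to learn and is correlated with every feature.

\subsection{Additional related works}

\textbf{Scaling laws and computational gaps.}
The Bayes-optimal exponent appears in \cite{defilippis1,NB}. Ren et al.\ \cite{ren} analyze online SGD for activations without linear or quadratic part. The closest work on gaps is by Defilippis et al.\ \cite{defilippis2}. They take $n=\Theta(d)$ at fixed width and study approximate message passing (AMP). For $p$ equal readouts and even activations, they determine the growth in $p$ of the AMP threshold. For non-even activations with $\mu_2=0$, they argue heuristically that AMP does not specialize when $n/d=o(p^{3/2})$, and leave the true scale open. Large gaps in committee machines were predicted earlier in \cite{aubin}. Other lower bounds concern first-order methods \cite{cmw,troiani}, or statistical queries and low-degree polynomials \cite{damian,fu}. These models restrict the operations of the learner, whereas ours restricts its memory. To our knowledge, the exponent $(2\beta-1)/(2\beta+1)$ is new for this model.

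\textbf{Memory and communication.}
Memory--sample trade-offs are known for parities \cite{raz} and linear regression \cite{ssv}. Dudeja and Hsu \cite{dh} use communication complexity to bound the product of samples, passes and memory for tensor PCA and related problems with one hidden direction and vanishing low-order moments. We use the same reduction from memory to communication. The product structure of protocols is standard \cite{bgmnw}, and the use of their Fisher information follows Barnes, Han and \"Ozg\"ur \cite{bho}. Posterior replicas and weak auxiliary observations \cite{montanari} are standard tools in Bayesian inference. Our algorithm combines the noisy power method \cite{hp} with tensor power iteration \cite{aghkt}.

\section{Main results}\label{sec:results}

Define the \emph{algorithmic width}
\begin{equation}
\ka:=(n/d)^{1/(2\beta+1)},\qquad\text{so that}\qquad \ka^{1-2\beta}=(n/d)^{-\frac{2\beta-1}{2\beta+1}}.
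\end{equation}

\paragraph{A note on rigor.}
No cavity prediction from \cite{NB} enters the proofs. In particular, we prove the upper bound on $\eBO$ that is needed to establish the gap.

\begin{theorem}\label{thm:main}
Assume (H1)--(H4). There is a constant $K$ such that the following holds for all large $d$.
\begin{enumerate}
\item \textbf{Lower bound.} Suppose $d\le B\le d^2/(\ka^7\ell^K)$. Every learner of footprint $B$ has
\[
\varepsilon\ge\ell^{-K}\,\ka^{1-2\beta}.
\]
Moreover, any unit vector $u$ that it outputs satisfies $\E(w_i\cdot u)^2\le1/\ka$ for every $i\ge\ell^K\ka$.
\item \textbf{Matching algorithm.} There is a one-pass algorithm, with at most $\ell^K\ka d$ bits of memory and $\ell^Kn\ka d$ arithmetic operations, that outputs a one-hidden-layer network of width at most $\ka$ with
\[
\varepsilon\le\ell^K\,\ka^{1-2\beta}.
\]
With probability at least $1-d^{-9}$, it recovers every $w_i$ with $i\le\ell^{-K}\ka$ to within distance $1/\ell$.
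\item \textbf{Unrestricted learners.} We have $\eBO\le\ell^K(n/d)^{-\frac{2\beta-1}{2\beta}}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Joint law in data and model size]\label{cor:law}
Assume (H1)--(H4) and $\ell^K\ka d\le B\le d^2/(\ka^7\ell^K)$. The smallest error of a learner of footprint $B$ is
\[
\widetilde\Theta\Big((n/d)^{-\frac{2\beta-1}{2\beta+1}}\Big).
\]
If the output must be a one-hidden-layer network of width at most $k_s\ge1$, the smallest error is
\[
\widetilde\Theta\Big(k_s^{1-2\beta}+(n/d)^{-\frac{2\beta-1}{2\beta+1}}\Big).
\]
\end{corollary}

For $n=d^{1+a}$ with fixed $0<a\le1$, the range of $B$ in the corollary is nonempty for large $d$ when $a<(2\beta+1)/8$. The lower bound follows from a statement about any group of features of comparable strength.

\begin{proposition}[Comparable features]\label{prop:group}
Assume (H4) and fix $A\ge1$. There are constants $K_0,C,c$ such that the following holds for all large $d$. Let the teacher have $m$ uniformly random orthonormal features, with $|v|\le1$ and $\bar v/A\le v_i\le\bar v$ for all $i$. Suppose that $n\le d^3$ and
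\begin{equation}\label{eq:range}
m\ge\ell^{K_0},\qquad d\le B\le\frac{d^2}{m^7},\qquad \lambda:=\frac{n\bar v^2}{d}\le\frac{m}{\ell^{K_0}}.
\end{equation}
Then every learner of footprint $B$ has $\varepsilon\ge c|v|^2$. If it outputs vectors $u_1,\dots,u_m$ of norm at most one, then $\E\max_r(w_i\cdot u_r)^2\le C/m$ for every $i$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

\textbf{Where the exponent comes from.}
The following heuristic describes the algorithm. The linear part of the teacher reveals $\sum_lv_lw_l$. After the first $i-1$ features are subtracted, this vector has squared overlap of order $1/i$ with $w_i$. Contracting the cubic part $\sum_lv_lw_l^{\otimes3}$ with it gives a matrix in which $w_i$ has eigenvalue of order $v_i/\sqrt i$. Sampling noise has size $\sqrt{d/n}$, so $w_i$ emerges when $\snr_i$ is of order $i$. The lower bound shows that a small learner cannot use the linear part more efficiently, and has no better starting point.

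\begin{center}
\begin{tabular}{lccc}
\toprule
&Threshold for feature $i$&Effective width&Error\\
\midrule
Bayesian student, as predicted in \cite{NB}&$\snr_i\asymp1$&$(n/d)^{\frac1{2\beta}}$&$(n/d)^{-\frac{2\beta-1}{2\beta}}$\\[2pt]
Small student, up to logarithms&$\snr_i\asymp i$&$(n/d)^{\frac1{2\beta+1}}$&$(n/d)^{-\frac{2\beta-1}{2\beta+1}}$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Consequences for \textsc{Adam}-trained students.}
Take $n=d^{1+a}$ and a student of the Bayesian width $k_c=d^{a/(2\beta)}$, trained for $d^{o(1)}$ epochs in a fixed order or for $d^{o(1)}$ steps. Theorem~\ref{thm:main}.1 applies when $0<a\le1$ and $a/(2\beta)+7a/(2\beta+1)<1$. Such a student misses almost all of the first $k_c$ features. Hence no constant algorithmic threshold can hold in this regime. For $\beta=1$, the best exponent is $1/3$ rather than $1/2$. The experiments of \cite{NB} use $d=200$ and $10^4$ epochs, which is outside the range of the theorem.

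\textbf{Choosing the student width.}
By Corollary~\ref{cor:law}, the model-size exponent $1-2\beta$ of \cite{NB} is correct, but the gain from width stops at $\ka$. Beyond that point, more neurons improve the error by at most a logarithmic factor, as long as the footprint stays in the stated range.

\textbf{Dense readouts.}
Take $v_i=m^{-1/2}$ in Proposition~\ref{prop:group}, with $\ell^{K_0}\le m\le(d^2/B)^{1/7}$. A learner of footprint $B\ge d$ then needs $n\gtrsim dm^2$ samples to specialize. This is larger by a factor $m$ than the number of parameters. It is also larger than the scale $dm^{3/2}$ derived for AMP in \cite{defilippis2}.

\section{Derivation of the main results}\label{sec:derivation}

\textbf{Reduction to comparable features.}
We first deduce Theorem~\ref{thm:main}.1 from Proposition~\ref{prop:group} with $A=2^\beta$. Let $m=\lceil\ell^{K_0+1}\ka\rceil$. Every index $i\ge m$ lies in a group of $m$ consecutive indices inside $[m,k]$. The readouts of this group differ by a factor at most $A$, and their maximum satisfies $\bar v^2\le m^{-2\beta}$.

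Condition on all features outside the group. The group is then uniform in a subspace of dimension $d'=d-k+m\ge(1-\gamma)d$. The input components orthogonal to this subspace are independent of the group's problem, and they determine the contribution of the known features to the labels. We can therefore treat them as randomness of the learner. A predictor of the full teacher gives a predictor of the group with no larger error: subtract the known part and average over these components.

We have $n\bar v^2/d'\le Cm(\ka/m)^{2\beta+1}\le m/\ell^{K_0}$. The other conditions of the proposition hold in dimension $d'$ if $K$ is large. This gives the overlap bound. The group $[m,2m)$ has squared readout norm at least $cm^{1-2\beta}$, which gives the error bound.

\medskip
The rest of the section proves Proposition~\ref{prop:group}. Its hypotheses imply
\begin{equation}\label{eq:basic}
\bar v^2\le A^2/m,\qquad m^7\le d.
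\end{equation}
The constants hidden in $\lesssim$ will not depend on $K_0$, which is chosen last. We write $Z\prec a$ if $\|Z\|_{L^q}\le C(q\ell)^Ca$ for all $q\ge2$. The rules for this notation are in Appendix~\ref{app:moments}.

\textbf{Blocks and scores.}
Use blocks $I_1,\dots,I_J$ of size $N=\lfloor d/m^3\rfloor$. By adding samples that the learner ignores, we may assume $n=JN\ge dm$, with $\lambda\le Cm/\ell^{K_0}$. Fix the learner's randomness. Let $D_j$ be the data of block $j$ and $X_j$ its $N\times d$ input matrix. Put
\[
f(z)=\sum_{l=1}^mv_l\sigma(z_l),\qquad z_\mu=Wx_\mu,\qquad \zeta_\mu=\frac{y_\mu-f(z_\mu)}{\sqrt\Delta},\qquad h=\sigma'-\mu_1 .
\]
The function $h$ is even, bounded and centered under $\mathcal N(0,1)$. Derivatives in $W$ are always taken at fixed data. The likelihood of block $j$ is $L_j(W)=\exp(-\frac12\sum_{\mu\in I_j}\zeta_\mu^2)$.

Let $\Pi$ be the board at a fixed time. The datasets that produce a given board form a product set $\mathcal R_1\times\dots\times\mathcal R_J$. Thus the board has probability $\prod_jp_j(W)$, where $p_j(W)=\PP(D_j\in\mathcal R_j\mid W)$. Given $(\Pi,W)$, the blocks are independent. Define
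\begin{equation}\label{eq:Y}
T_{jl}=\sum_{\mu\in I_j}\zeta_\mu h(z_{\mu l})x_\mu,\qquad \bar T_{jl}=\E[T_{jl}\mid\Pi,W],\qquad Y_l=\frac{\bar v^2}{d^2}\sum_j|\bar T_{jl}|^2,\qquad Y=\max_lY_l .
\end{equation}

To see what $Y$ controls, fix a feature $i$ and let $b=e_i-v_iv/|v|^2\in\R^m$. Then $b\perp v$, $\|b-e_i\|_\infty\le A^2/m$ and $\|b\|_1\le1+A^2$. Write $\nabla_bG$ for the gradient of $u\mapsto G(W+bu^\top)$ at $u=0$. Since $b\perp v$, the linear part of $\sigma$ cancels, and
\begin{equation}\label{eq:scores}
S_j:=\nabla_b\ln L_j=\frac1{\sqrt\Delta}\sum_lb_lv_lT_{jl},\qquad U_j:=\nabla_b\ln p_j=\E[S_j\mid\Pi,W],\qquad\sum_j|U_j|^2\le Cd^2Y .
\end{equation}
Let $H=\sum_jU_j$. We will also use the decomposition
\[
W=W^\circ+\frac{b\,a^\top}{|b|},\qquad a=\frac{W^\top b}{|b|}.
\]
Given $W^\circ$, the vector $a$ is uniform on a unit sphere of dimension $d-m$. The vector $s=W^\top v$ is a function of $W^\circ$.

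\textbf{A forbidden window.}
We claim that, at every fixed time and for every $i$,
\begin{equation}\label{eq:window}
\PP\big(Y_i\ge1/m,\ Y\le2/m\big)<d^{-20}.
\end{equation}
Suppose not, and define a new probability measure by
\begin{equation}\label{eq:tilt}
\frac{\mathrm d\QQ}{\mathrm d\PP}=\frac{\chi}{\E\chi},\qquad \chi=\exp\Big(-100\,\ell\,\big[(mY-2)_++(1-mY_i)_+\big]\Big).
\end{equation}
This density is at most $d^{20}$. It depends only on $(\Pi,W)$, so the law of the data given $(\Pi,W)$ is unchanged. We have $\QQ(mY_i<1/2)\le d^{-30}$ and $\QQ(mY>2+t)\le d^{20-100t}$. Hence
\begin{equation}\label{eq:underQ}
\E_\QQ Y_i\ge\frac1{3m},\qquad\text{and}\qquad Y\prec\frac1m\ \text{ under }\QQ .
\end{equation}

Let $c_\mu=\zeta_\mu h(z_{\mu i})$. For the analysis only, introduce observations $O_\mu=c_\mu/m+\eta_\mu$ with independent standard Gaussian $\eta_\mu$. Let $\langle\cdot\rangle_j$ denote the $\QQ$-expectation given
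\[
\mathcal F_j=\sigma\big(\Pi,\ s,\ D_j,\ (O_\mu)_{\mu\in I_j}\big).
\]
The first lemma says that a short message can convey the score only to the extent that its sender can estimate the coefficients $c_\mu$. The second says that these estimates are poor.

\begin{lemma}[Compression]\label{lem:compress}
For every $j$,
\[
\E_\QQ|\bar T_{ji}|^2\lesssim m^2B+N^2m+d\sum_{\mu\in I_j}\E_\QQ\langle c_\mu\rangle_j^2 .
\]
\end{lemma}

\begin{lemma}[Single-sample estimate]\label{lem:single}
We have $\ \frac1n\sum_j\sum_{\mu\in I_j}\E_\QQ\langle c_\mu\rangle_j^2\lesssim m^{-2}$.
\end{lemma}

Summing the first lemma over $j$ and using the second gives
\[
\E_\QQ Y_i\lesssim\lambda\Big(\frac{m^2B}{Nd}+\frac{Nm}d+\frac1{m^2}\Big)\lesssim\frac\lambda{m^2},
\]
by the choice of $N$ and the bound $B\le d^2/m^7$. For $K_0$ large this contradicts \eqref{eq:underQ}. So \eqref{eq:window} holds.

\textbf{The window cannot be jumped.}
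Initially $Y=0$, because $\E[T_{jl}\mid W]=0$. A new bit changes only the set $\mathcal R_j$ of its writer, and thus only one term in each $Y_l$. It increases $Y$ by at most
\[
\max_{j,l}\bar v^2d^{-2}|\bar T_{jl}|^2\prec\bar v^2N/d\le A^2m^{-4}.
\]
There are at most $JB\le Cd^5$ bits. Outside an event of probability $d^{-10}$, no bit increases $Y$ by more than $1/m$. In that case, if $Y$ ever reaches $1/m$, the event in \eqref{eq:window} occurs at the first such time for some $i$. A union bound shows that the final board has $\PP(Y\ge1/m)\le2d^{-10}$. Since $Y\prec\lambda$ under $\PP$, we conclude that
\begin{equation}\label{eq:EY}
\E Y\le2/m .
\end{equation}

\textbf{Feature overlaps.}
For $j\ne j'$, conditional independence gives $\E[U_j\cdot U_{j'}]=\E[S_j\cdot S_{j'}]=0$. So $\E|H|^2\le Cd^2/m$ by \eqref{eq:scores} and \eqref{eq:EY}. The logarithmic Sobolev inequality on the unit sphere of dimension $D$ states that $\mathrm{Ent}(p)\le\frac1{2D}\int|\nabla p|^2/p$ \cite{bgl}. Apply it to $a\mapsto\prod_jp_j$ and sum over boards. This bounds the mutual information:
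\[
I(a;\Pi\mid W^\circ)\le C\,\E|H|^2/d\le Cd/m .
\]
If $a$ were independent of $\Pi$ given $W^\circ$, we would have $\E\exp(cd\max_r(a\cdot u_r)^2)\le2m$. The Donsker--Varadhan inequality therefore gives
\[
\E\max_r(a\cdot u_r)^2\le\frac Cd\Big(\frac dm+\ln 2m\Big)\le\frac Cm.
\]
Finally, $w_i=|b|a+v_is/|v|^2$, and the last term has norm $v_i/|v|\le A/\sqrt m$. This proves the overlap bound.

\textbf{Prediction error.}
Let $\mathcal T_W=\sum_iv_iw_i^{\otimes3}$, and let $W'$ be an independent draw from the posterior given $\Pi$. Projection on the third Hermite component gives
\[
\varepsilon\ge\frac{\mu_3^2}6\,\E\big|\mathcal T_W-\E[\mathcal T_W\mid\Pi]\big|^2=\frac{\mu_3^2}6\Big(|v|^2-\E\sum_{i,r}v_iv_r(w_i\cdot w_r')^3\Big).
\]
By orthonormality, $\sum_r|w_i\cdot w'_r|^3\le\max_r|w_i\cdot w_r'|$. The overlap bound applies to $u_r=w_r'$, since these vectors are generated from the board. The double sum is thus at most $C\bar v^2\sqrt m\le|v|^2/2$ in expectation. This completes the proof of Proposition~\ref{prop:group}. \qed

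\section{Conclusion and limitations}

For $\tanh$-like teachers and in the stated range, the scaling exponent depends on the size of the learner. Small students have the exponent $(2\beta-1)/(2\beta+1)$ and the useful width $(n/d)^{1/(2\beta+1)}$. One pass over the data suffices to attain both.

Our bounds lose powers of $\ln d$, so they are informative only when $n/d$ exceeds a power of $\ln d$. We do not expect the power $7$ in the footprint condition to be optimal. Because of it, the lower bound reaches $n=d^2$ only for steep hierarchies. We prove nothing against polynomial-time learners with footprint of order $d^2$ or more. This includes long runs with small reshuffled batches, whose footprint we can bound only through the number of steps. Finally, the matching algorithm is a power method, and we do not show that \textsc{Adam} attains the exponent.

\appendix

\section{Moment estimates}\label{app:moments}

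Recall that $Z\prec a$ means $\|Z\|_{L^q}\le C(q\ell)^Ca$ for all $q\ge2$, uniformly in the indices on which $Z$ depends. We write $O_\prec(a)$ for such a variable. We use four rules.
\begin{enumerate}
\item The relation respects sums, products, conditional expectations, and maxima over polynomially many indices. For maxima, replace $q$ by $q+\ell$.
\item A sum of $r$ martingale differences, each $\prec a$, is $\prec\sqrt r\,a$. This is Burkholder's inequality.
\item A bound under $\PP$ also holds under $\QQ$, because $\|Z\|_{L^q(\QQ)}\le e^{20}\|Z\|_{L^{q+\ell}(\PP)}$.
\item If $Z\prec a$, then for each fixed $D$ we have $|Z|\lesssim a$ outside an event of probability $d^{-D}$. In particular, if $\Xi\prec1$ and $0\le Z\prec d^C$, then $\E[\Xi Z]\lesssim\E Z+d^{-10}$.
\end{enumerate}

An $r\times d$ standard Gaussian matrix has norm at most $\sqrt r+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$. Let $X$ be the full input matrix. Since $N\le d\le n$,
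\begin{equation}\label{eq:norms}
\|X_j\|\prec\sqrt d,\qquad\|X\|\prec\sqrt n,\qquad|T_{jl}|\prec\sqrt{Nd},\qquad|S_j|\prec\bar v\sqrt{Nd}.
\end{equation}
Apply the same Gaussian bound to every set of $r$ rows of $X$, with $t^2=4r\ln n+2\tau$. A union bound shows that, with probability at least $1-e^{-\tau}$, every such submatrix, for every $r$, has squared norm at most $3d+Cr\ell+6\tau$. Consequently,
\begin{equation}\label{eq:uniform}
\sup_{|u|=1}\ \sum_{\mu=1}^n\big((x_\mu\cdot u)^2-C\ell\big)_+\prec d .
\end{equation}

\section{Proof of the compression lemma}\label{app:compress}

Fix $j$. All expectations are under $\QQ$ unless indicated. Write $\bar T=\bar T_{ji}$, $c=(c_\mu)_{\mu\in I_j}$ and $O=(O_\mu)_{\mu\in I_j}$, so that $T_{ji}=X_j^\top c$.

\textbf{Two information bounds.}
For fixed data in the other blocks, at most $2^B$ boards can occur as $D_j$ varies. Therefore
\[
\E_\PP[1/p_j\mid W]\le\sum_{\text{boards}}\ \prod_{j'\ne j}p_{j'}(W)\le2^B.
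\]
By Jensen's inequality,
\begin{equation}\label{eq:bits}
\E\ln(1/p_j)\le B\ln2+20\ell .
\end{equation}

Next, given $(\Pi,s)$, the joint density of $(W,D_j)$ is $L_j$ times a function of $W$ times a function of $D_j$. Bound the mutual information by the symmetrized relative entropy between the joint law and the product of its marginals. The one-variable factors cancel. With $W'$ an independent draw given $(\Pi,s)$, we obtain
\begin{equation}\label{eq:blockinfo}
I(D_j;W\mid\Pi,s)\le\E\ln L_j(W)-\E\ln L_j(W')\le\frac1{2\Delta}\E\sum_{\mu\in I_j}\big(y_\mu-f(W'x_\mu)\big)^2\lesssim Nm,
\end{equation}
because $|f|\le Cm\bar v\le C\sqrt m$.

\textbf{Replicas.}
Let $R=\lceil B/(Nm)\rceil$. Draw $W^1,\dots,W^R$ independently from the $\QQ$-posterior given $(\Pi,s,D_j)$. Apply Gram--Schmidt to $\bar T(\Pi,W^1),\dots,\bar T(\Pi,W^R)$. This gives vectors $g_1,\dots,g_R$, where $g_r=0$ if the $r$-th vector is in the span of the previous ones.

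Given $(\Pi,W^1)$, the law of $X_j$ has relative entropy at most $\ln(1/p_j)$ with respect to the standard Gaussian law. The replicas are conditionally independent, so each further replica adds at most $I(D_j;W\mid\Pi,s)$ on average. By \eqref{eq:bits} and \eqref{eq:blockinfo}, the average relative entropy given $(\Pi,W^1,\dots,W^R)$ is $\lesssim B+RNm\lesssim B$.

If $X_j$ were Gaussian and independent of the $g_r$, we would have $\E\exp(\frac14\sum_r|X_jg_r|^2)\le2^{NR/2}$. The Donsker--Varadhan inequality gives
\[
\E\sum_{r\le R}|X_jg_r|^2\lesssim B .
\]
Choose a deterministic $r$ with $\E|X_jg_r|^2\lesssim Nm$. Let $P$ be the projection on the span of $g_1,\dots,g_{r-1}$, and let $M=X_jPX_j^\top$. Then $\E\tr M\lesssim B$.

The true teacher has the same conditional law as a replica, so we may take $W=W^r$. Then $\bar T=P\bar T+\theta g_r$ with $|\theta|\le|\bar T|$. From $\E|\bar T|^2=\E[\bar T\cdot X_j^\top c]$ and Cauchy--Schwarz,
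\begin{equation}\label{eq:split}
\E|\bar T|^2\le2\,\E[c^\top Mc]+2\,\E\big[|c|^2|X_jg_r|^2\big].
\end{equation}
The last term is $\lesssim N^2m$, since $|c|^2\prec N$.

\textbf{The auxiliary observation.}
Recall that $mO=c+m\eta$, with $\eta$ independent of everything else. The matrix $M$ is conditionally independent of $W$ given $\mathcal F_j$. Hence
\begin{align*}
\E[c^\top Mc]&=\E[(mO)^\top Mc]=\E[(mO)^\top M\langle c\rangle_j]\\
&\le\tfrac12\big(\E[c^\top Mc]+m^2\,\E\tr M\big)+\tfrac12\,\E\big[\langle c\rangle_j^\top M\langle c\rangle_j\big].
\end{align*}
Since $\|M\|\le\|X_j\|^2\prec d$, this gives $\E[c^\top Mc]\lesssim m^2B+d\,\E|\langle c\rangle_j|^2$. Substituting in \eqref{eq:split} proves Lemma~\ref{lem:compress}. \qed

\section{Proof of the single-sample estimate}\label{app:single}

Bounds on explicit functions of the data are proved under $\PP$ and transferred to $\QQ$ by rule~3. Fix $\mu\in I_j$, and abbreviate $z=z_{\mu i}$, $\zeta=\zeta_\mu$ and $\langle\cdot\rangle=\langle\cdot\rangle_j$.

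\subsection{Integration by parts}

Put
\[
\xi_\mu=\frac1d(I-W^\top W)x_\mu,\qquad\partial G=\xi_\mu\cdot\nabla_bG .
\]
The vector field $W\mapsto b\xi_\mu^\top$ fixes $W^\circ$, hence $s$, and moves $a$ along its sphere. On a sphere of dimension $d-m$, the tangential part of a constant vector $x$ has divergence $-(d-m)\,a\cdot x$. Thus, for Lipschitz $G$ and fixed $x_\mu$, the prior given $W^\circ$ satisfies
\begin{equation}\label{eq:ibp}
\int\partial G=(1-m/d)\int(b\cdot z_\mu)\,G .
\end{equation}
Relative to the prior given $s$, the posterior $\langle\cdot\rangle$ has density proportional to
\[
\chi\;L_j\;K_j\prod_{j'\ne j}p_{j'},\qquad K_j=\exp\Big(-\frac12\sum_{\nu\in I_j}(O_\nu-c_\nu/m)^2\Big).
\]
We have $\xi_\mu\cdot x_\mu=1+O_\prec(1/m)$ by \eqref{eq:basic}, and $\xi_\mu\cdot x_\nu\prec d^{-1/2}$ for $\nu\ne\mu$. The variables $h(z_{\mu l})$ are independent and centered, and $\|b-e_i\|_\infty\le C/m$. So
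\[
b\cdot\nabla f(z_\mu)=\sum_lb_lv_lh(z_{\mu l})=v_ih(z)+O_\prec(1/m).
\]
With $\kappa=v_i/\sqrt\Delta$, it follows that
\begin{equation}\label{eq:derivs}
\begin{aligned}
\partial z&=1+O_\prec(1/m),&\qquad\partial\zeta&=-\kappa h(z)+O_\prec(1/m),\\
\partial\ln L_j&=\kappa\zeta h(z)+O_\prec(1/m),&\qquad\partial\ln K_j&=O_\prec(1/m).
\end{aligned}
\end{equation}
In the second line, the samples $\nu\ne\mu$ contribute centered sums in $\zeta_\nu$ and $\eta_\nu$. By rule~2, these are $O_\prec(\bar v\sqrt{N/d})$ and $O_\prec(m^{-1}\sqrt{N/d})$, respectively.

Finally, $b\cdot z_\mu=z-\omega_0$, where $\omega_0=v_i\,s\cdot x_\mu/|v|^2\prec m^{-1/2}$ and $\partial\omega_0=0$. Define the local field
\[
\omega=\omega_0+\sum_{j'\ne j}\partial\ln p_{j'}=\omega_0+\xi_\mu\cdot(H-U_j).
\]

For a bounded continuous $g$ that is centered under $\mathcal N(0,1)$, let $g^\sharp(z)=e^{z^2/2}\int_z^\infty g(t)e^{-t^2/2}\,dt$. Then $g=zg^\sharp-(g^\sharp)'$. Both $g^\sharp$ and its derivative are bounded \cite[Lemma~2.4]{cgs}. If $g$ is even, then $g^\sharp$ is odd.

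Let $P$ be a polynomial and $G\in\{1,\omega\}$. Apply \eqref{eq:ibp} to $P(\zeta)g^\sharp(z)G$ times the posterior density, and use \eqref{eq:derivs}. We obtain
\begin{equation}\label{eq:stein}
\langle P(\zeta)g(z)G\rangle=\big\langle P(\zeta)g^\sharp(z)(\omega G+\partial G)\big\rangle+\kappa\big\langle(\zeta P(\zeta)-P'(\zeta))\,h(z)g^\sharp(z)\,G\big\rangle+\langle G\,\mathrm{err}\rangle,
\end{equation}
where $|\mathrm{err}|\le\Xi\,(1/m+|\partial\ln\chi|)$. Here and below, $\Xi\prec1$ is a nonnegative variable that may change from line to line. By rule~1, it can be chosen independently of $\mu$.

Use \eqref{eq:stein} with $(P,g,G)=(\zeta,h,1)$:
\[
\langle c_\mu\rangle=\langle\zeta h^\sharp(z)\omega\rangle+\kappa\langle(\zeta^2-1)h(z)h^\sharp(z)\rangle+\langle\mathrm{err}\rangle .
\]
Since $\sigma$ is odd, both $h^\sharp$ and $hh^\sharp$ are odd, and therefore centered. So \eqref{eq:stein} applies again, with $(\zeta,h^\sharp,\omega)$ for the first term and with $(\zeta^2-1,hh^\sharp,1)$ for the second. Using $\kappa^2\le C/m$ and $2|\kappa\omega|\le\kappa^2+\omega^2$, we arrive at
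\begin{equation}\label{eq:pointwise}
|\langle c_\mu\rangle|\le\Big\langle\Xi\Big(\frac1m+|\partial\ln\chi|+(\partial\ln\chi)^2+\omega^2+|\partial\omega|\Big)\Big\rangle .
\end{equation}

\subsection{The cutoff}

We now write $\partial_\mu$ when the dependence on the sample matters. Differentiate the conditional expectation that defines $\bar T_{jl}$. Its Jacobian in the direction $b$ is
\[
\mathsf J_{jl}=\E\Big[\sum_{\nu\in I_j}\theta_\nu x_\nu x_\nu^\top\Bigm|\Pi,W\Big]+\mathrm{Cov}(T_{jl},S_j\mid\Pi,W),
\]
where $\theta_\nu=b_l\zeta_\nu h'(z_{\nu l})-\Delta^{-1/2}h(z_{\nu l})\,b\cdot\nabla f(z_\nu)\prec1$. By \eqref{eq:norms}, $\|\mathsf J_{jl}\|\prec d(1+\bar vN)$. Cauchy--Schwarz and \eqref{eq:underQ} give
\[
|\nabla_bY_l|\le\frac{2\bar v\sqrt Y}d\Big(\sum_j\|\mathsf J_{jl}\|^2\Big)^{1/2}\prec\bar v\sqrt{J/m}\,(1+\bar vN).
\]
Almost everywhere, $\partial_\mu\ln\chi=\xi_\mu\cdot V$ for a vector $V$ that does not depend on $\mu$ and satisfies $|V|\le C\ell m\max_l|\nabla_bY_l|$. Use $\|X\|^2\prec n$, $\bar v^2J=\lambda d/N$ and $\lambda\le m$ to obtain
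\begin{equation}\label{eq:cutoff}
\frac1n\sum_\mu(\partial_\mu\ln\chi)^2\prec\frac{|V|^2}{d^2}\prec\frac{m^2}{Nd}+\frac{m^2\bar v^2N}d\le\frac C{m^2}.
\end{equation}

\subsection{The local field}

We have
\[
\partial\omega=\sum_{j'\ne j}\frac{\partial^2p_{j'}}{p_{j'}}-\sum_{j'\ne j}(\xi_\mu\cdot U_{j'})^2 .
\]
Given $(\Pi,W)$, the input $x_\mu$ is independent of the other blocks. So the first sum is the $\PP$-expectation of $\sum_{j'\ne j}\partial^2L_{j'}/L_{j'}$ given $(\Pi,W,x_\mu)$. Writing $f_\nu=f(z_\nu)$,
\[
\frac{\partial^2L_{j'}}{L_{j'}}=\frac1{\sqrt\Delta}\sum_{\nu\in I_{j'}}\zeta_\nu\,\partial^2f_\nu+\frac1\Delta\Big[\Big(\sum_{\nu\in I_{j'}}\zeta_\nu\,\partial f_\nu\Big)^2-\sum_{\nu\in I_{j'}}(\partial f_\nu)^2\Big].
\]
A direct calculation gives $\partial\xi_\mu=-[(b\cdot z_\mu)\xi_\mu+(\xi_\mu\cdot x_\mu)W^\top b]/d$, so $|\partial\xi_\mu|\prec1/d$. Hence $\partial f_\nu\prec\bar v/\sqrt d$ and $\partial^2f_\nu\prec\bar v/d$ for $\nu\ne\mu$.

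Given $(W,x_\mu)$, the variables $\partial^2L_{j'}/L_{j'}$ are independent and centered. Each is $\prec\bar v\sqrt N/d+\bar v^2N/d$. By rules~1 and~2,
\[
\sum_{j'\ne j}\frac{\partial^2p_{j'}}{p_{j'}}\prec\sqrt{\frac\lambda d}+\sqrt{\frac{\lambda\bar v^2N}d}\le\frac Cm .
\]
Therefore
\begin{equation}\label{eq:field}
\omega^2+|\partial\omega|\le\frac\Xi m+C(\xi_\mu\cdot H)^2+C\sum_{j'=1}^J(\xi_\mu\cdot U_{j'})^2 .
\end{equation}

Next we bound $H$. Conditional independence gives
\[
|H|^2=\sum_j|U_j|^2+\E_\PP\Big[\sum_{j\ne j'}S_j\cdot S_{j'}\Bigm|\Pi,W\Big].
\]
Given $W$, the terms $S_j\cdot\sum_{j'<j}S_{j'}$ are martingale differences, each $\prec\bar v^2\sqrt{Nnd}$. The double sum is thus $\prec\bar v^2n\sqrt d=\lambda d^{3/2}$. With \eqref{eq:scores}, \eqref{eq:underQ} and $m^4\le d$, we get
\[
\frac1{d^2}\Big(|H|^2+\sum_j|U_j|^2\Big)\prec\frac1m .
\]
Apply \eqref{eq:uniform} to the projections of $H$ and of each $U_j$ off the row space of $W$. The right side of \eqref{eq:field} is then at most $\Xi/m+\rho_\mu$, where $\rho_\mu\ge0$ and
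\begin{equation}\label{eq:rho}
\frac1n\sum_\mu\rho_\mu\prec\frac d{nm}\le\frac1{m^2}.
\end{equation}

\subsection{Conclusion}

Put $\alpha_\mu=1/m+|\partial_\mu\ln\chi|$ and $\alpha_\mu'=(\partial_\mu\ln\chi)^2+\rho_\mu$. By \eqref{eq:pointwise}, $|\langle c_\mu\rangle|\le\langle\Xi\alpha_\mu\rangle+\langle\Xi\alpha'_\mu\rangle$. By \eqref{eq:cutoff} and \eqref{eq:rho}, $\frac1n\sum_\mu(\alpha_\mu^2+\alpha'_\mu)\prec m^{-2}$. For nonnegative numbers, $t\le t_1+t_2$ implies $t^2\le t_1^2+2tt_2$. Thus
\[
\E_\QQ\langle c_\mu\rangle^2\le\E_\QQ\big[\Xi^2\alpha_\mu^2+2\,|\langle c_\mu\rangle|\,\Xi\,\alpha'_\mu\big].
\]
Since $\max_\mu|\langle c_\mu\rangle|\prec1$, averaging over $\mu$ proves Lemma~\ref{lem:single}. \qed

\section{The one-pass algorithm}\label{app:algo}

We prove Theorem~\ref{thm:main}.2. Let $m=\lfloor\ka/\ell^{K_1}\rfloor$ for a large constant $K_1$. If $m=0$, the zero predictor suffices. For the analysis, use an orthonormal basis in which $w_l=e_l$ for $l\le k$, and set $v_l=0$ for $l>k$. The algorithm does not use this basis. Put
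\[
\Lambda=\ell^{10},\qquad\tau=\frac{v_m}{\Lambda\sqrt{md}},\qquad\epsilon=\tau\sqrt d .
\]
Since $n\le d^2$, we have $m^{2\beta+1}\le d$. Hence $\sqrt{m/d}\le Cv_m$ and $\tau\le Cv_m^2/(\Lambda m)$.

\subsection{Minibatch estimates}

On a fresh minibatch of size $N_0$, define
\begin{align*}
\hat s&=\frac1{\mu_1N_0}\sum_\mu y_\mu x_\mu,\\
\hat T(a,b)&=\frac1{\mu_3N_0}\sum_\mu y_\mu\big[(a\cdot x_\mu)(b\cdot x_\mu)x_\mu-(a\cdot b)x_\mu-(a\cdot x_\mu)b-(b\cdot x_\mu)a\big].
\end{align*}
Their means are $v$ and the coordinatewise product $v\circ a\circ b$. The labels are sub-Gaussian with a bounded constant. By rule~2, the error in any fixed unit direction is $\prec N_0^{-1/2}$ for unit $a,b$.

Take $N_0=\lceil\ell^C/\tau^2\rceil$. Each query below is fixed before its minibatch is read. So, with probability at least $1-d^{-10}$, all queries satisfy
\begin{equation}\label{eq:oracle}
\|\hat s-v\|_\infty\le\tau,\qquad\|\hat T(a,b)-v\circ a\circ b\|_\infty\le\tau|a||b|,\qquad\Big|\hat T(b,b)\cdot b-\sum_lv_lb_l^3\Big|\le\tau|b|^3 .
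\end{equation}
Rounding to $O(\ell)$ bits is absorbed in these errors. We assume \eqref{eq:oracle} from now on. The vector $\hat s$ is computed once, on the first minibatch.

\subsection{Polishing}

For $i\le m$, call a unit vector $w$ an \emph{$i$-estimate} if its $i$-th coordinate is positive and all others are at most $3\tau/v_i$ in absolute value. Then
\begin{equation}\label{eq:estimate}
|w-e_i|\le C\epsilon/v_i,\qquad1-w\cdot e_i\le C\epsilon^2/v_i^2\le C/(\Lambda^2m).
\end{equation}
To \emph{polish} a vector, repeat the step $b\leftarrow\hat T(b,b)/|\hat T(b,b)|$ a total of $\lceil C\ell\rceil$ times, with a fresh minibatch each time.

\begin{lemma}\label{lem:polish}
Let $i\le m$. Suppose $v_l|b_l|\le(1-1/\ell)v_i|b_i|$ for all $l\ne i$, and $|b|\le\ell\sqrt m\,|b_i|$. Then polishing $b$ gives an $i$-estimate.
\end{lemma}

\begin{proof}
Let $b_{-i}$ be $b$ with coordinate $i$ removed, and put
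\[
r=\max_{l\ne i}\frac{v_l|b_l|}{v_i|b_i|},\qquad p=\frac{|b_{-i}|}{|b_i|},\qquad q=\frac{\|b_{-i}\|_\infty}{|b_i|},\qquad\delta=\frac{\tau(1+p^2)}{v_i^2}.
\]
As long as $p\le\ell\sqrt m$, we have $\delta\le C\ell^2/\Lambda$. By \eqref{eq:oracle}, one step makes coordinate $i$ positive, and the new values satisfy
\[
r'\le\frac{r^2+\delta}{1-\delta},\qquad p'\le\frac{rp+(1+\ell p)/\Lambda}{1-\delta},\qquad q'\le\frac{rq+\tau(1+p^2)/v_i}{1-\delta}.
\]
So the bounds $r\le1-1/\ell$ and $p\le\ell\sqrt m$ persist. After $O(\ln\ell)$ steps, $r\le1/4$. From then on $p'\le p/2+2/\Lambda$, so $p\le1/2$ after $O(\ell)$ more steps. Then $q'\le q/3+3\tau/(2v_i)$, so $q\le3\tau/v_i$ after another $O(\ell)$ steps.
\end{proof}

\subsection{One stage}

Suppose we have an $l$-estimate $\hat w_l$ for every $l<P$, where $1\le P\le m$. One stage finds estimates for all indices in
\[
I=\{i:\ P\le i\le\min\{m,\ P(1+\ell^{-2})\}\}.
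\]
Starting from $P=1$, a total of $O(\ell^3)$ stages suffices.

\textbf{The residual linear part.}
Let $u=\hat s-\sum_{l<P}v_l\hat w_l$. By \eqref{eq:estimate},
\[
|u|\le\Big(\sum_{l\ge P}v_l^2\Big)^{1/2}+CP\epsilon\le C\sqrt P\,v_P.
\]
For $l\ge P$ we have $|u_l-v_l|\le3P\tau$. For $l<P$ we have $|u_l|\le3P\tau+C\epsilon^2/v_l$. Hence
\[
\vartheta_l:=\frac{v_lu_l}{v_P^2}=(P/l)^{2\beta}\,\mathbf 1\{P\le l\le k\}+O(1/\Lambda).
\]

\textbf{Matrix iteration.}
Start $\lceil m\ell^2\rceil$ independent particles at $a^0=g\sim\mathcal N(0,I_d)$. For $t_0=\lceil C_1\ell\rceil$ steps, with $C_1$ large, update all of them by
\[
a^{t+1}=\hat T(u,a^t)/v_P^2=\vartheta\circ a^t+\xi^t,\qquad\|\xi^t\|_\infty\le\frac{C|a^t|}{\Lambda\sqrt d}.
\]
With probability at least $1-d^{-11}$, every particle has $|g|\le2\sqrt d$ and $\|g\|_\infty\le C\sqrt\ell$. Then $|a^t|\le3\sqrt d$ throughout, and
\begin{equation}\label{eq:linear}
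|a^t_l-\vartheta_l^tg_l|\le C\ell/\Lambda .
\end{equation}
Let $E=[P,2P]$. By \eqref{eq:linear}, $|a_E^t|\le C\sqrt{P\ell}$. Outside $E$ we have $|\vartheta_l|\le0.6$, so
\[
|a^{t+1}_{E^c}|\le0.7\,|a^t_{E^c}|+C\sqrt{P\ell}/\Lambda.
\]
Thus $|a^t|\le C\sqrt{P\ell}$ for $t\ge t_0/2$. Using this in the coordinate recursion gives, for $l\notin E$,
\[
v_l|a_l^{t_0}|\le|a_l^{t_0}|\le C\sqrt{m\ell/d}\,/\Lambda\le v_P/\ell .
\]

Fix $i\in I$. We have $\vartheta_i^{t_0}\ge1-C/\ell$ and $v_i\ge(1-C/\ell^2)v_P$. For $l\in E$ we have $|\vartheta_l|^{t_0}\le1+C\ell/\Lambda$ and $v_l\le v_P$. Let $\theta=\sqrt{2\ln(4P)}$, and consider the event
\[
|g_l|\le\theta\ \text{ for all }l\in E\setminus\{i\},\qquad|g_i|\ge(1+C_2/\ell)\,\theta .
\]
For $C_2$ large, this event and \eqref{eq:linear} imply that $a^{t_0}$ satisfies the hypotheses of Lemma~\ref{lem:polish}. The first condition has probability at least $3/4$. The second is independent of it and has probability at least $c/(P\sqrt\ell)$. So, except with probability $me^{-c\ell^{3/2}}$, the event occurs for some particle for every $i\in I$. Now polish all particles. The resulting list contains an $i$-estimate for every $i\in I$.

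\textbf{Selection.}
On one more minibatch, compute the score $\hat T(b,b)\cdot b$ of each particle $b$. Set $\tilde w_l=\hat w_l$ for $l<P$. For $i\in I$ in increasing order, let $\tilde w_i$ be a particle of highest score among those with
\[
v_l|b\cdot\tilde w_l|\le v_i/4\qquad\text{for all }l<i .
\]
We show by induction that $\tilde w_i\cdot e_i\ge1-C/(\Lambda m)$. The induction hypothesis and \eqref{eq:estimate} give $v_l|\tilde w_l-e_l|\le v_i/10$ for $l<i$. So an $i$-estimate is eligible, and its score is at least $v_i(1-C/(\Lambda m))$. The selected particle $b$ therefore satisfies
\[
\max_lv_lb_l\ge\sum_lv_lb_l^3\ge v_i\big(1-C/(\Lambda m)\big).
\]
For $l<i$, eligibility gives $v_l|b_l|\le0.35\,v_i$. For $l>i$ we have $v_l\le v_i(1-c/m)$. So the maximum is attained at $l=i$, which proves the claim. These inequalities also verify the hypotheses of Lemma~\ref{lem:polish} for $\tilde w_i$. Polishing the selected particles gives the $i$-estimates $\hat w_i$, $i\in I$.

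\subsection{Error and resources}

Output $\hat F(x)=\sum_{i\le m}v_i\sigma(\hat w_i\cdot x)$. Since $\sigma$ is Lipschitz, \eqref{eq:estimate} gives
\[
\|\hat F-F_W\|_{L^2}\le Cm\epsilon+C\Big(\sum_{l>m}v_l^2\Big)^{1/2}\le Cm^{1/2-\beta},
\]
and $|\hat w_i-w_i|\le C/\Lambda$ for $i\le m$. The total failure probability is at most $d^{-9}$. On failure, undefined choices are made arbitrarily and the squared error is at most $Cm$.

The algorithm reads $O(\ell^4)$ minibatches, that is, at most $\ell^Cdm^{2\beta+1}$ samples. This is at most $n$ for $K_1$ large. It stores $O(m\ell^2)$ vectors in $\R^d$ with $O(\ell)$ bits per entry, and spends $O(d)$ operations per vector on each sample. The selection steps cost less. This proves Theorem~\ref{thm:main}.2. \qed

\section{The Bayes-optimal bound and the model-size law}\label{app:bayes}

\textbf{Proof of Theorem~\ref{thm:main}.3.}
We use the standard bound for least squares over a finite class $\mathcal G$, which follows from Bernstein's inequality; see \cite{gyorfi}. If the labels and the functions in $\mathcal G$ are bounded by $R$, and $g^\star$ is the regression function, then the expected squared $L^2$ error is at most
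\[
2\min_{g\in\mathcal G}\|g-g^\star\|_{L^2}^2+CR^2(1+\ln|\mathcal G|)/n .
\]
Let $m=\lceil(n/d)^{1/(2\beta)}\rceil$, which is at most $k$ for large $d$. Take for $\mathcal G$ the networks $\sum_{i\le m}v_i\sigma(u_i\cdot x)$, with each $u_i$ in a $d^{-2}$-net of the unit sphere. Clip these networks and the labels at $R=C\sqrt\ell$. The labels are sub-Gaussian, so clipping changes the regression function by at most $d^{-10}$ in $L^2$. We have $\ln|\mathcal G|\le Cmd\ell$, and the squared approximation error is at most $Cm^{1-2\beta}$. Hence
\[
\eBO\le Cm^{1-2\beta}+C\ell^2md/n\lesssim(n/d)^{\frac1{2\beta}-1}.\qquad\qed
\]

\textbf{Proof of Corollary~\ref{cor:law}.}
The first statement follows from Theorem~\ref{thm:main}.1 and~\ref{thm:main}.2. For the upper bound in the second, run the algorithm with $m$ replaced by $\min\{m,k_s\}$. For the lower bound, only the case $k_s\le\ka$ remains.

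The third Hermite tensor of a width-$k_s$ network is a sum of $k_s$ rank-one tensors. Its $d\times d^2$ unfolding therefore has rank at most $k_s$. The unfolding of $\sum_iv_iw_i^{\otimes3}$ has singular values $v_i$. The Eckart--Young theorem gives
\[
\varepsilon\ge\frac{\mu_3^2}6\sum_{i>k_s}v_i^2\ge c\,k_s^{1-2\beta}.\qquad\qed
\]

\end{document}
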